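# Limit points of a convex relaxation method for rank constrained problems: counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi and Pan proposed a convex relaxation method for minimizing a smooth convex function over positive semidefinite $n\times n$ matrices of rank at most $r$, under linear constraints. The main theorem of their 2011 preprint asserts that each limit point of a bounded primal-dual sequence, paired with a rank $r$ spectral projector, is a stationary point of a lifted problem. We show that this statement is false, already for a $3\times3$ nearest correlation matrix problem, and we give a short proof of a corrected statement. For $r<n$ and bounded positive semidefinite iterates, every primal-dual limit point is stationary once the projector is replaced by the average of all admissible projectors. This changes nothing at limit points of rank $r$. The result covers one of the two weight families completely, including both weights in Bi and Pan's experiments. For the remaining weights it can fail, and we prove it when successive differences of the iterates and the limiting multiplier of the trace constraint vanish.

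**Key Words:** rank optimization problem; convex relaxation; stationary point; nearest low-rank correlation matrix; counterexample

## 1 Introduction

Given a continuously differentiable convex function $f:\mathbb S^n\to\mathbb R$, we consider the problem

$$\min\ f(X)\quad\text{s.t.}\quad \mathcal AX\in b+\mathcal Q,\quad \operatorname{rank}(X)\le r,\quad X\succeq0, \tag{1}$$

where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear, $\mathcal Q=\{0\}^{m_1}\times\mathbb R^{m_2}_+$, and $r\ge1$ is an integer. Following Li and Qi [9], one can remove the rank function by passing to the equivalent problem

$$\begin{aligned}\min_{X,U\in\mathbb S^n}\ &f(X)\\ \text{s.t.}\ \ &\mathcal AX\in b+\mathcal Q,\quad \langle X,U-I\rangle=0,\quad\langle I,U\rangle=r,\\ &I-U\succeq0,\quad U\succeq0,\quad X\succeq0.\end{aligned}\tag{2}$$

Indeed, these constraints force $UX=X$, and hence $\operatorname{rank}(X)\le r$. Optimality conditions for such complementarity formulations are studied in [4, 7, 10].

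Bi and Pan [2] replace the rank constraint by a linear equation $\langle\Psi^k,X\rangle=r$ whose weight is updated at each iteration. The simplest weight, $(X^k+\varepsilon_kI)^{-1}$, comes from the log-det heuristic of Fazel, Hindi and Boyd [6]. The main theorem of [2], Theorem 3.1, reads as follows.

> **Assertion.** Suppose that the primal-dual sequence generated by the method is bounded, and let $X^*$ be a limit point of its primal part. Let $U^*$ be the orthogonal projector onto the span of $r$ leading eigenvectors of $X^*$. Then $(X^*,U^*)$ is a stationary point of (2).

We know of no proof other than the one in [2]. All our comments refer to that preprint; we have not had access to the full text of the journal version [1].

**The Assertion cannot be proved at full strength, because it is false.** In Example 3.1 the subproblems are solved exactly and the whole primal-dual sequence converges, but no choice of $U^*$ is stationary. In Example 3.2, which uses the weight $\Psi_1$ with $p>1$ defined below, a limit point is not even feasible.

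In this paper, we prove a corrected version, Theorem 2.1, for $r<n$. For the weights $\Psi_2$, and for $\Psi_1$ with $p=1$, the only other correction is the choice of $U$ at limit points of rank below $r$. For $\Psi_1$ with $p>1$, we also assume two properties that the argument in [2] uses without justification.

The proof uses no result from [2], and no smoothing theory or perturbation of eigenvectors. For the first group of weights, the arithmetic-geometric mean inequality shows that the product of the $r+1$ largest eigenvalues contracts, up to a vanishing error. This gives feasibility, and the multipliers can then be written down. The idea of passing to the limit in $s^{k+1}\Psi^k$, with $s^{k+1}$ the multiplier of the linear equation, is taken from [2]. Products of singular values also appear in Krämer's analysis of log-det reweighting [8]. Shifting multipliers along the complementarity constraint is a standard device; see [4] and [7, Example 2.2].

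Throughout this paper, $\mathbb S^n$ is the space of real symmetric matrices with the trace inner product and the Frobenius norm $\|\cdot\|$. We write $\lambda_1(X)\ge\cdots\ge\lambda_n(X)$ for the eigenvalues of $X$, $e$ for the vector of ones, $\mathcal Q^*$ for the dual cone of $\mathcal Q$, and $\Pi$ for the projection onto a closed convex cone. We use Fan's inequality ([5]; see [3, Theorem 1.2.1]):

$$\langle A,B\rangle\le\sum_{i=1}^n\lambda_i(A)\lambda_i(B)\qquad\forall A,B\in\mathbb S^n. \tag{3}$$

We also use the elementary fact that $A,B\succeq0$ and $\langle A,B\rangle=0$ imply $AB=0$.

## 2 Convex relaxation method

For $\varepsilon>0$ and $X\succeq0$, the two weight families of [2] are

$$\Psi_1(\varepsilon,X)=X^{p-1}(X^p+\varepsilon^pI)^{-1}\ \ (p\ge1),\qquad \Psi_2(\varepsilon,X)=(X^p+\varepsilon^pI)^{-1/p}\ \ (p>0).$$

They coincide when $p=1$. The experiments in [2] use $\Psi_1$ with $p=1$ and $\Psi_2$ with $p=2$.

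**Algorithm 2.1** *(Bi and Pan [2, Algorithm 3.1])*

**(S.0)** Fix one weight $\Psi$, tolerances $\tau_k\downarrow0$, $\rho\in(0,1)$, $\varepsilon_0>0$ and $X^0\succeq0$. Set $k:=0$.

**(S.1)** Put $\Psi^k:=\Psi(\varepsilon_k,X^k)$ and consider the convex problem

$$\min\ f(X)\quad\text{s.t.}\quad\mathcal AX\in b+\mathcal Q,\quad\langle\Psi^k,X\rangle=r,\quad X\succeq0. \tag{4}$$

**(S.2)** Find $(X^{k+1},y^{k+1},s^{k+1},S^{k+1})$, with $X^{k+1}\succeq0$, at which the norms of the following KKT residuals sum to at most $\tau_{k+1}$:

$$\begin{aligned}&\nabla f(X)-\mathcal A^*y-s\Psi^k-S,&\qquad&\langle\Psi^k,X\rangle-r,\\ &y-\Pi_{\mathcal Q^*}[y-(\mathcal AX-b)],&&X-\Pi_{\mathbb S^n_+}[X-S].\end{aligned}\tag{5}$$

**(S.3)** Set $\varepsilon_{k+1}:=\rho\varepsilon_k$ and $k:=k+1$, and return to (S.1).

The condition $X^k\succeq0$ is implicit in [2], where the weights are defined on the positive semidefinite cone. We write $t_k:=\langle\Psi^k,X^{k+1}\rangle$, so that $t_k\to r$.

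A feasible pair $(X,U)$ is a *stationary point* of (2) if there exist $y\in\mathcal Q^*$, $\mu,\upsilon\in\mathbb R$ and $R,V,S\succeq0$ such that

$$\left\{\begin{aligned}&\nabla f(X)-\mathcal A^*y+\mu(I-U)=S,\\ &-\mu X-\upsilon I+R-V=0,\\ &\langle y,\mathcal AX-b\rangle=\langle R,I-U\rangle=\langle V,U\rangle=\langle S,X\rangle=0.\end{aligned}\right. \tag{6}$$

These are the KKT conditions of (2). In [2, Eq. (35)] the term $\mu I$ is missing from the first line. When the linear constraint is $\operatorname{diag}(X)=e$, that term can be absorbed into $y$, so the two systems are equivalent. Examples 3.1 and 3.2 refute the Assertion under either reading.

**Lemma 2.1** *Let $r<n$, and let $\{X^k\}$ be a bounded sequence generated by Algorithm 2.1.*

**(a)** *If $\Psi=\Psi_2$, then $\lambda_{r+1}(X^k)\to0$.*

**(b)** *If $\Psi=\Psi_1$ and $X^{k+1}-X^k\to0$, then every limit point of $\{X^k\}$ has rank at most $r$.*

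**Proof.** (a) Put

$$d_k:=\prod_{i=1}^{r+1}\lambda_i(X^k),\qquad \omega_i^k:=\big(\lambda_i(X^k)^p+\varepsilon_k^p\big)^{1/p}.$$

Then $\lambda_i(-\Psi^k)=-1/\omega_i^k$. Apply (3) to $-\Psi^k$ and $X^{k+1}$, discard the nonnegative terms with $i>r+1$, and use the arithmetic-geometric mean inequality:

$$t_k\ \ge\ \sum_{i=1}^{r+1}\frac{\lambda_i(X^{k+1})}{\omega_i^k}\ \ge\ (r+1)\left(\frac{d_{k+1}}{\omega_1^k\cdots\omega_{r+1}^k}\right)^{1/(r+1)}.$$

Since $\{X^k\}$ is bounded and $\varepsilon_k\to0$, we have $\omega_1^k\cdots\omega_{r+1}^k=d_k+o(1)$. Hence

$$\limsup_{k\to\infty} d_k\le\Big(\frac r{r+1}\Big)^{r+1}\limsup_{k\to\infty} d_k<\infty .$$

Thus $d_k\to0$, and $\lambda_{r+1}(X^k)^{r+1}\le d_k$ gives the result.

(b) Fix $\varepsilon>0$. Once $\varepsilon_k\le\varepsilon$, we have $\Psi^k\succeq\Psi_1(\varepsilon,X^k)$, so $t_k\ge\langle\Psi_1(\varepsilon,X^k),X^{k+1}\rangle$. If $X^k\to X^*$ along a subsequence, then $X^{k+1}\to X^*$ along it too. Therefore

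$$r\ge\langle\Psi_1(\varepsilon,X^*),X^*\rangle=\sum_{i=1}^n\frac{\lambda_i(X^*)^p}{\lambda_i(X^*)^p+\varepsilon^p}.$$

The right side tends to $\operatorname{rank}(X^*)$ as $\varepsilon\downarrow0$. $\square$

Suppose that $X^*\succeq0$ has rank $\kappa\le r<n$, and let $N$ be the orthogonal projector onto $\ker X^*$. When $\kappa<r$, the projector $U^*$ singles out $r-\kappa$ arbitrary directions in this kernel. Averaging over all such choices gives

$$\overline U:=I-\theta N,\qquad\theta:=\frac{n-r}{n-\kappa}\in(0,1]. \tag{7}$$

When $\kappa=r$, we have $\overline U=U^*$.

**Theorem 2.1** *Let $r<n$, let $\{(X^k,y^k,s^k,S^k)\}$ be generated by Algorithm 2.1 with $\{X^k\}$ bounded, and let $(X^*,y^*,s^*,S^*)$ be any limit point. Assume one of the following:*

**(A)** *$\Psi=\Psi_2$, which includes $\Psi_1$ with $p=1$;*

**(B)** *$\Psi=\Psi_1$ with $p>1$, $X^{k+1}-X^k\to0$, and $s^*=0$.*

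*Then $\kappa:=\operatorname{rank}(X^*)\le r$, and $(X^*,\overline U)$ is a stationary point of (2). The pair $(X^*,U^*)$ is also stationary if $\kappa=r$, or if $G:=\nabla f(X^*)-\mathcal A^*y^*$ is positive semidefinite.*

**Proof.** Lemma 2.1 gives $\kappa\le r$. Take limits along a subsequence on which $(X^{k+1},y^{k+1},s^{k+1},S^{k+1})$ tends to $(X^*,y^*,s^*,S^*)$. The last two residuals in (5) give

$$y^*\in\mathcal Q^*,\quad\mathcal AX^*-b\in\mathcal Q,\quad\langle y^*,\mathcal AX^*-b\rangle=0,\quad S^*\succeq0,\quad S^*X^*=0,$$

and the first residual gives

$$s^{k+1}\Psi^k\to M:=G-S^*.$$

Under (A), Lemma 2.1(a) shows that $\lambda_1(\Psi^k)=1/\omega_n^k\to\infty$, so this convergence forces $s^*=0$. Under (B), $s^*=0$ is assumed. In both cases,

$$\langle M,X^*\rangle=\lim s^{k+1}t_k=0.$$

Each $s^{k+1}\Psi^k$ is positive or negative semidefinite, and therefore so is $M$. It follows that $MX^*=0$, and hence $GX^*=0$. Since $G$ is symmetric, $G=NGN$.

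By (7), $0\preceq\overline U\preceq I$, $\langle I,\overline U\rangle=r$ and $(I-\overline U)X^*=0$. So $(X^*,\overline U)$ is feasible for (2). Set

$$y=y^*,\quad\mu=\|G\|/\theta,\quad \upsilon=0,\quad R=\mu X^*,\quad V=0,\quad S=G+\|G\|N .$$

Then $R\succeq0$ and $S=N(G+\|G\|I)N\succeq0$. The first two lines of (6) hold by construction, and the third follows from $NX^*=0$. Thus $(X^*,\overline U)$ is stationary.

If $\kappa=r$, then $U^*=\overline U$. If $G\succeq0$, then $(X^*,U^*)$ is feasible and satisfies (6) with $y=y^*$, $S=G$ and all other multipliers zero. $\square$

**Remark 2.1** The argument in [2] uses three properties without justification:

- It treats consecutive terms of a convergent subsequence as consecutive iterates.
- It asserts that $s^*=0$.
- It asserts that $G=M+S^*\succeq0$, although the multiplier of an equality constraint has no prescribed sign.

Granting these properties, Theorem 2.1 gives the Assertion for every weight when $r<n$. The third property holds if $s^k\ge0$ for all large $k$. It is restrictive: together with $GX^*=0$, it makes $X^*$ optimal for (1) with the rank constraint deleted.

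**Remark 2.2** The last statement of Theorem 2.1 is sharp in the following sense. Suppose that $\kappa<r$, and that $(X^*,U^*)$ satisfies (6) with $y=y^*$ for every choice of $U^*$. Any unit vector $v\in\ker X^*$ lies in the range of some $U^*$, and then (6) gives $v^TGv=v^TSv\ge0$. Since $G=NGN$, it follows that $G\succeq0$.

## 3 Counterexamples

In the following examples all residuals in (5) are zero, so the sequences are admissible for any tolerances. Each objective is strongly convex, so $X^{k+1}$ is the unique solution of (4).

### 3.1 Nearest low-rank correlation matrix

We first show that $\overline U$ cannot be replaced by $U^*$ in general.

**Example 3.1.** Let $n=3$, $r=2$, $p=1$ and $f(X)=\frac12\|X-I\|^2$, with the linear constraint $\operatorname{diag}(X)=e$. Take $\varepsilon_0=\frac14$ and any $\rho\in(0,1)$. With $J=ee^T$, define

$$X^k=(1-\delta_k)J+\delta_kI,\qquad\delta_0=\tfrac12,\qquad\delta_{k+1}=(\delta_k+\varepsilon_k)\,\frac{3-4\delta_k+2\varepsilon_k}{6(1-\delta_k)}.$$

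When $0<\delta_k\le\frac12$, the last fraction lies in $(0,\frac23]$. By induction,

$$0<\delta_{k+1}\le\tfrac23(\delta_k+\varepsilon_k)\le\tfrac12 .$$

So each $X^k$ is a positive definite correlation matrix. Taking upper limits gives $\delta_k\to0$, that is, $X^k\to J$.

The matrix $X^k+\varepsilon_kI$ has the eigenvalue $\alpha_k=3-2\delta_k+\varepsilon_k$ on $e$ and the eigenvalue $\beta_k=\delta_k+\varepsilon_k$ on $e^\perp$. Hence

$$\Psi^k=\frac1{\beta_k}I-\frac{1-\delta_k}{\alpha_k\beta_k}J,\qquad\langle\Psi^k,X^{k+1}\rangle=\frac{3-2\delta_{k+1}}{\alpha_k}+\frac{2\delta_{k+1}}{\beta_k}=2,$$

where the last equality is the recursion for $\delta_{k+1}$. Since $\nabla f(X^{k+1})=(1-\delta_{k+1})(J-I)$, all residuals in (5) vanish for

$$s^{k+1}=-\alpha_k\beta_k\frac{1-\delta_{k+1}}{1-\delta_k},\qquad y^{k+1}=(1-\delta_{k+1})\Big(\frac{\alpha_k}{1-\delta_k}-1\Big)e,\qquad S^{k+1}=0.$$

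Thus $(X^k,y^k,s^k,S^k)\to(J,2e,0,0)$, and every hypothesis of the Assertion holds.

Any $U^*$ projects onto $\operatorname{span}\{e,v\}$ for some unit vector $v\perp e$. Suppose that $(J,U^*)$ satisfies (6) with some multipliers. Then $Se=0$ and

$$S=J-I-\operatorname{Diag}(y)+\mu(I-U^*).$$

Applying this identity to $e$ gives $y=2e$. Consequently $v^TSv=v^T(J-3I)v=-3$, contradicting $S\succeq0$. The Assertion is therefore false.

**Remark 3.1** Entries of a correlation matrix lie in $[-1,1]$, so the limit $J$ is a global *maximizer* of $f$ on the feasible set. Yet $(J,\overline U)$ is stationary by Theorem 2.1. Stationarity for (2) is thus a weak property at points of rank below $r$, and under these hypotheses one cannot strengthen it to local optimality. Shen and Mitchell [10] make a related observation about the abundance of KKT points in complementarity formulations of rank minimization.

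### 3.2 The remaining restrictions

We next show that the conclusion fails for $\Psi_1$ with $p>1$ without further assumptions, and that $r=n$ must be excluded.

**Example 3.2.** Let $\Psi=\Psi_1$ with any $p>1$. Take $n=2$, $r=1$, $\varepsilon_k=2^{-k-1}$ and $f(X)=\frac12\|X-\operatorname{Diag}(3,1)\|^2$, with the linear constraint $X_{12}=0$. Define $X^k=\operatorname{Diag}(a_k,c_k)$ by

$$a_0=1,\qquad a_{k+1}=a_k+\varepsilon_k^pa_k^{1-p},\qquad c_k=\begin{cases}0&k\text{ even},\\1&k\text{ odd}.\end{cases}$$

Since $\sum_k\varepsilon_k=1$, the sequence $a_k$ increases to some $a\in[1,2]$. We have

$$\Psi^k=\operatorname{Diag}\Big(\frac1{a_{k+1}},\frac{c_k}{1+\varepsilon_k^p}\Big),$$

and $c_kc_{k+1}=0$ gives $\langle\Psi^k,X^{k+1}\rangle=1$. Put

$$y^{k+1}=0,\qquad s^{k+1}=-a_{k+1}(3-a_{k+1}),\qquad S^{k+1}=\operatorname{Diag}\Big(0,\ c_k\Big(\frac{|s^{k+1}|}{1+\varepsilon_k^p}-1\Big)\Big).$$

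Then $s^{k+1}\in[-\frac94,-2]$, so $S^{k+1}\succeq0$. Also $S^{k+1}X^{k+1}=0$, and all residuals in (5) vanish.

The primal-dual sequence is bounded, but its primal limit point $\operatorname{Diag}(a,1)$ has rank $2>r$. No choice of $U$ makes this point feasible for (2).

**Example 3.3.** Let $n=r=2$, $p=1$ and $f(X)=\frac12\|X\|^2$, with the linear constraint $X_{12}=0$. Put $x_0=1$ and $x_{k+1}=x_k+\varepsilon_k$. The residuals in (5) vanish for $X^k=x_kI$, $y^k=0$, $s^k=x_k^2$ and $S^k=0$. The sequence converges, with $X^*=xI$ for some $x>1$. Feasibility in (2) forces $U=I$, and complementarity forces $S=0$. The diagonal of the first equation in (6) then reads $x=0$, which is impossible.

## 4 Conclusion

We have shown that Theorem 3.1 of [2] is false as stated, and have given a short proof of a corrected version for $r<n$ and bounded iterates. For $\Psi_2$, and for $\Psi_1$ with $p=1$, every primal-dual limit point is feasible and is stationary with the matrix $\overline U$. At limit points of rank $r$, this is exactly the conclusion claimed in [2]. For $\Psi_1$ with $p>1$, the same holds when $X^{k+1}-X^k\to0$ and $s^*=0$.

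Two questions are left open:

- Example 3.1 is highly symmetric. Does the original conclusion hold for generic data when $\Psi=\Psi_2$ and the subproblems are solved exactly?
- Which conditions on the data guarantee that the multipliers have a limit point?

## References

[1] S. Bi, L. Han and S. Pan, *Approximation of rank function and its application to the nearest low-rank correlation matrix*, Journal of Global Optimization, vol. 57, pp. 1113-1137, 2013.

[2] S. Bi and S. Pan, *Approximation of rank function and its application to the nearest low-rank correlation matrix*, preprint dated July 8, 2011, Optimization Online.

[3] J. M. Borwein and A. S. Lewis, *Convex Analysis and Nonlinear Optimization*, 2nd edition, Springer, New York, 2006.

[4] C. Ding, D. F. Sun and J. J. Ye, *First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints*, Mathematical Programming, vol. 147, pp. 539-579, 2014.

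[5] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations I*, Proceedings of the National Academy of Sciences, vol. 35, pp. 652-655, 1949.

[6] M. Fazel, H. Hindi and S. Boyd, *Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices*, Proceedings of the American Control Conference, 2003.

[7] W. Hou, Y. Peng and C. Ding, *An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications*, arXiv:2611.14885, 2026.

[8] S. Krämer, *Asymptotic log-det rank minimization via (alternating) iteratively reweighted least squares*, arXiv:2106.14644, 2021.

[9] Q. N. Li and H. D. Qi, *A sequential semismooth Newton method for the nearest low-rank correlation matrix problem*, SIAM Journal on Optimization, vol. 21, pp. 1641-1666, 2011.

[10] X. Shen and J. E. Mitchell, *A penalty method for rank minimization problems in symmetric matrices*, arXiv:1701.03218, 2017.
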